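\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2cm]{geometry}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fS}{\mathfrak{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf Controllability Margins on Edge-Colored Graphs for\\
Drifted Bilinear Systems over $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
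\maketitle

\begin{abstract}
In this paper, we ask whether the edge-colored graphs that certify structural
controllability of a bilinear system over $\SU(n)$ also measure how far the system is
from having a conserved quantity. We define a controllability margin as the best
constant in a Poincar\'e inequality on the group. We compare it with two graph
quantities: the algebraic connectivity, and the ground energy of a magnetic Laplacian,
which accounts for colors and self-loops. First of all, for $n\geq3$ and driftless
systems whose control matrices are each diagonal or supported on one edge, the margin
equals the smaller of the two quantities up to absolute constants. Next, the same
holds for every drift in $\su(n)$, when the controls are standard base elements and
each component of the controlled graph has at least three nodes. The constants do not
depend on the dimension, the graphs, the weights or the phases, and three cannot be
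replaced by two. If in addition the drift has zero diagonal, we obtain a
dimension-free bound on the mean time needed to reach an open target set.
\end{abstract}

\section{Introduction}
Graph theory offers an economical language for the control of interconnected systems.
Since the work of Lin \cite{lin}, many tests have been found that read controllability
off the pattern of couplings. The outcome of such a test is yes or no. For a large
network one also wants to know whether a positive answer holds comfortably or only
barely, and how this changes as the network grows.

For bilinear systems, graphical tests were developed in \cite{tbg,wang20,wang21}. Over
the special unitary group, Wang, Li, Li, Petersen and Shi \cite{wang21} record real
couplings as Blue edges, imaginary couplings as Red edges, and diagonal terms as Green
self-loops. They prove that a driftless system is controllable exactly when its graph
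is connected and has a self-loop or a cycle with an odd number of Red edges. With a
drift, they show that the same condition on the union of the drift and controlled
graphs gives structural controllability in two cases. In the first, the controlled
graph is connected. In the second, its components have at least three nodes and the
drift graph has no multi-edges. Each half of the condition says that a certain graph
energy is positive. This suggests a question: \emph{do the values of these two
energies determine how controllable the system is, uniformly in the dimension?}

We measure controllability by the rate at which the system changes its most nearly
conserved observable. This is a spectral gap, and gaps of this kind govern how quickly
random controls explore the group \cite{bbk}. For Gramian-based measures of bilinear
networks, see \cite{zc}. Observables of degree four decide whether a system on $\SU(n)$
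is controllable \cite{zs}. That fact gives no uniform bound on the gap, which is an
infimum over all degrees.

The closest quantitative results come from probability. Caputo, Liggett and Richthammer
\cite{clr} proved Aldous' conjecture that random transpositions along a weighted graph
have the spectral gap of the graph. Extensions to wreath products appear in
\cite{cesi,lp}. For plane rotations in $\SO(n)$, the gap on the complete graph was
computed in \cite{ccl,maslen}. The associated energy exchange models on general graphs
are treated in \cite{kqs,cqs}, and walks on the unitary group that resample whole
coordinate blocks are studied in \cite{ap}. In these continuous models, disconnection
is the only obstruction to a gap. In our setting an edge may carry a single rotation
axis. There is then a second obstruction, a hidden real structure, which depends on the
phases around all cycles. Moreover, the drift acts on all of its edges at once. To our
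knowledge, no dimension-free estimate was known for such systems.

In this paper, we answer the question affirmatively for $n\geq3$. For driftless systems
with diagonal and single-edge controls, the margin is comparable to
$\min\{\lambda,\mu\}$, where $\lambda$ is the algebraic connectivity and $\mu$ is a
magnetic ground energy (Theorem~\ref{thm1}). Under the three-node assumption of
\cite{wang21}, the same is true for every drift, including drifts with multi-edges
(Theorem~\ref{thm2}). For drifts with zero diagonal, a bound on steering times follows
(Theorem~\ref{thm3}). The main difficulty is resonance. An observable of high degree
sees large multiples of the edge phases, and these may cancel around every cycle even
when the phases themselves do not. We show that two neighboring weights of a
representation cannot both be resonant, whereas a nearly conserved observable must
spread over neighboring weights.

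Section~\ref{sec:pre} collects the graph notions we need, and Section~\ref{sec:problem}
defines the margin. Section~\ref{sec:results} states the results and illustrates them
by examples. Section~\ref{sec:conc} concludes. All proofs are given in the Appendix.

\section{Graph Theory Preliminaries}\label{sec:pre}
\subsection{Weighted Undirected Graph}
Throughout, $n\geq3$ and $\rV=\{1,\dots,n\}$. A weighted graph assigns a number
$w_e=w_{ij}\geq0$ to each pair $e=\{i,j\}$ of distinct nodes. Its {\it algebraic
connectivity} is
\[
\lambda_w=\min\Big\{\sum_{i<j}w_{ij}(x_i-x_j)^2:\ x\in\mathbb R^n,\ \sum_ix_i=0,\
\|x\|=1\Big\}.
\]
Testing on centered indicator vectors, and taking the trace of the Laplacian, gives
\begin{equation}\label{cut}
\sum_{i\in \mathrm U,\,j\notin \mathrm U}w_{ij}\geq\frac{\lambda_w}{2}\quad
(\emptyset\neq \mathrm U\subsetneq\rV),\qquad \sum_ew_e\geq\lambda_w .
\end{equation}
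A {\it matching} is a set of disjoint pairs of nodes.

\subsection{Edge-colored Multigraph}
Let $E_{ij}$ be the matrix units. As in \cite{wang21}, the {\it base elements} of
$\su(n)$ are
\[
B_{ij}=E_{ij}-E_{ji},\qquad C_{ij}=\ii(E_{ij}+E_{ji}),\qquad
D_{ij}=\ii(E_{ii}-E_{jj})\qquad(i<j).
\]
The multigraph of $Z\in\su(n)$ has a Blue edge $\{i,j\}$ if ${\rm Re}\,Z_{ij}\neq0$, a
Red edge $\{i,j\}$ if ${\rm Im}\,Z_{ij}\neq0$, and a Green self-loop at $i$ if
$Z_{ii}\neq0$. A pair carrying both colors is a {\it multi-edge}. The multigraph of a
family of matrices is the union of the multigraphs of its members.

\begin{definition}
For $Z\in\su(n)$, $x\in\mathbb R^n$ and $s\in\mathbb C^n$, let
\begin{align*}
\cL_Z(x)&=\sum_{i<j}|Z_{ij}|^2(x_i-x_j)^2,\\
\cM_Z(s)&=\sum_{i<j}\big|\overline{Z_{ij}}\,s_i-Z_{ij}\,s_j\big|^2
+2\min_{c\in\mathbb R}\sum_i({\rm Im}\,Z_{ii}-c)^2|s_i|^2 .
\end{align*}
The connectivity and the frustration of a finite family $\cF$ in $\su(n)$ are
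\[
\lambda(\cF)=\min_{\|x\|=1,\ \sum x_i=0}\ \sum_{Z\in\cF}\cL_Z(x),\qquad
\mu(\cF)=\min_{\|s\|=1}\ \sum_{Z\in\cF}\cM_Z(s).
\]
\end{definition}

The form $\cL$ ignores colors. In $\cM$, the Blue edge $B_{ij}$ contributes
$|s_i-s_j|^2$, the Red edge $C_{ij}$ contributes $|s_i+s_j|^2$, and self-loops act as a
potential. The first sum in $\cM_Z$ is the form of a magnetic Laplacian \cite{llpp}
whose phases are twice those of the entries $Z_{ij}$.

\section{Problem Definition}\label{sec:problem}
\subsection{Bilinear Control Systems and Zero Patterns}
Let $\rS$ be a set of base elements and let $A\in\su(n)$. We consider
\begin{equation}\label{sys}
\dot X(t)=AX(t)+\Big(\sum_{B\in\rS}u_B(t)B\Big)X(t),\qquad X(t)\in\SU(n),
\end{equation}
with piecewise continuous real inputs of unrestricted size. In the terminology of
\cite{wang21}, $\rS$ spans the free zero pattern and $A$ is any member of the rigid
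zero pattern. The multigraph of $\rS$ is the controlled graph
$\mathscr G_{\rm contr}$. The system is controllable if and only if $\{A\}\cup\rS$
generates the Lie algebra $\su(n)$ \cite{js}.

\subsection{Controllability Margin}
An {\it observable} is a smooth function $f:\SU(n)\to\mathbb C$. For $Z\in\su(n)$ put
$(\partial_Zf)(X)=\frac{d}{dt}f(\exp(tZ)X)|_{t=0}$. Integrals, $L^2$ norms and
variances of observables refer to the Haar probability measure.

\begin{definition}\label{def:margin}
$(i)$ The margin of the driftless system with a finite family $\cF$ of control matrices
is
\[
\gamma(\cF)=\inf\Big\{\sum_{Z\in\cF}\|\partial_Zf\|^2:\ \Var f=1\Big\}.
\]
$(ii)$ The margin of the drifted system \eqref{sys} is
\[
\gamma(A|\rS)=\inf\big\{\|\partial_Af\|^2:\ \Var f=1,\ \partial_Bf=0
\text{ for all }B\in\rS\big\}.
\]
An infimum or minimum over the empty set is $+\infty$.
\end{definition}

In (i), independent white noise inputs produce a diffusion with generator
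$\frac12\sum_Z\partial_Z^2$. Thus $\gamma(\cF)/2$ is its $L^2$ rate of convergence to
the Haar measure. In (ii), the unrestricted inputs can change an observable arbitrarily
fast unless they conserve it. The margin measures the effect of the drift on the
observables that they do conserve. Our problem is to estimate both margins from the
graphs.

\section{Main Results}\label{sec:results}
Below, $c_0>0$ is an absolute constant. The proof gives $c_0=10^{-9}$, and we have not
tried to optimize this value.

\subsection{Controllability Margin without Drift}
We call $Z\in\su(n)$ {\it elementary} if it is diagonal or has the form
$zE_{ij}-\bar zE_{ji}$ with $i\neq j$ and $z\in\mathbb C$. Every real multiple of a
base element is elementary. The following theorem is a quantitative form of
\cite[Proposition~1]{wang21}.

\begin{theorem}\label{thm1}
Let $n\geq3$, and let $\cF$ be a finite family of elementary matrices in $\su(n)$. Then
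\[
c_0\min\{\lambda(\cF),\mu(\cF)\}\ \leq\ \gamma(\cF)\ \leq\
\min\{2\lambda(\cF),5\mu(\cF)\}.
\]
\end{theorem}

\noindent{\bf Example 1.} Let $\cF$ consist of the base elements of one of the
following graphs. All three systems are controllable.

(i) For an $n$-cycle with exactly one Red edge, $\lambda=4\sin^2(\pi/n)$ and
$\mu=4\sin^2(\pi/2n)$. The margin has order $n^{-2}$.

(ii) For the complete graph with all edges Red, $\lambda=n$ and $\mu=n-2$. The margin
has order $n$.

(iii) For the complete graph with $\{1,2\}$ Red and all other edges Blue, again
$\lambda=n$. The constant vector gives $\mu\leq4/n$. Write a unit vector as
$s=a\mathbf 1/\sqrt n+y$ with $y\perp\mathbf 1$. Its energy is at least
$(n-2)\|y\|^2+|2a/\sqrt n+y_1+y_2|^2$, which dominates both $\|y\|^2$ and $|a|^2/n$.
Hence $\mu\geq1/(n+1)$, and the margin has order $1/n$. Compared with (ii), the colors
alone have changed the margin by a factor of order $n^2$. \hfill$\square$

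\subsection{Controllability Margin with Drift}
A drift is in general not elementary. Its entries now supply the weights and phases,
while the controlled graph supplies constraints.

\begin{definition}\label{def:rel}
$(i)$ $\lambda(A|\rS)$ is the minimum of $\cL_A(x)$ over the unit vectors
$x\in\mathbb R^n$ with $\sum_ix_i=0$ that are constant on each connected component of
$\mathscr G_{\rm contr}$.\\
$(ii)$ $\mu(A|\rS)$ is the minimum of $\cM_A(s)$ over the unit vectors
$s\in\mathbb C^n$ with $s_i=s_j$ on each Blue edge, $s_i=-s_j$ on each Red edge, and
$s_i=0$ at each self-loop of $\mathscr G_{\rm contr}$.
\end{definition}

Both numbers are eigenvalues of Hermitian matrices with at most one row per component.
For $\mu$, the eigenvalue is also minimized over the real parameter $c$. One may take
$c=0$ when $A$ has zero diagonal.

\begin{theorem}\label{thm2}
Suppose that no connected component of $\mathscr G_{\rm contr}$ has fewer than three
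nodes. Then for every $A\in\su(n)$,
\[
c_0\min\{\lambda(A|\rS),\mu(A|\rS)\}\ \leq\ \gamma(A|\rS)\ \leq\
\min\{2\lambda(A|\rS),5\mu(A|\rS)\}.
\]
Moreover, the system \eqref{sys} is controllable if and only if $\lambda(A|\rS)>0$ and
$\mu(A|\rS)>0$.
\end{theorem}

Note that $\lambda(A|\rS)>0$ exactly when the multigraph of $\{A\}\cup\rS$ is
connected. If it is connected and $\mu(A|\rS)=0$, then a minimizer $s$ has constant
modulus. This excludes self-loops, because $A$ is traceless. If $A$ has no multi-edges,
it also excludes cycles with an odd number of Red edges. Therefore Theorem~\ref{thm2}
contains \cite[Theorem~5]{wang21}.

\medskip
\noindent{\bf Example 2.} Let $n=3p$ with $p\geq3$, and let
$\rS=\{B_{i,i+1}:1\leq i<n,\ 3\nmid i\}$. The controlled graph consists of $p$ Blue
paths. For $0\leq\theta\leq\pi/2$, join them into a ring by
\[
A=\sum_{a=1}^{p-1}B_{3a,3a+1}+\cos\theta\,B_{1n}+\sin\theta\,C_{1n}.
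\]
Then $\lambda(A|\rS)=\frac43\sin^2(\pi/p)$ and $\mu(A|\rS)=\frac43\sin^2(\theta/p)$.
The margin has order $\theta^2/n^2$, uniformly in $\theta$ and $n$. Now let
$0<\theta<\pi/2$ and delete $B_{34}$ from $A$. The union graph stays connected, and its
multi-edge $\{1,n\}$ is a cycle with one Red edge. Nevertheless $\mu(A|\rS)=0$, and
controllability is lost. Thus $\mu$ remains the correct quantity where the parity of
Red edges no longer decides. \hfill$\square$

\medskip
\noindent{\bf Example 3.} Let $n=4$, $\rS=\{B_{12},C_{12},B_{34},C_{34}\}$ and
$A=B_{13}+B_{24}$. Then $\lambda(A|\rS)=2$ and $\mu(A|\rS)=+\infty$. All five matrices
satisfy $Z^\top J+JZ=0$ for $J=B_{12}+B_{34}$. Hence the entries of $X^\top JX$ are
conserved, and $\gamma(A|\rS)=0$. This shows that Theorem~\ref{thm2} fails if
components with two nodes are allowed. \hfill$\square$

\subsection{Steering Times}
Let $\Omega\subseteq\SU(n)$ be a nonempty open set of Haar measure $|\Omega|$. Let
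$T_\Omega(X)$ be the infimum of the times in which \eqref{sys} can be steered from $X$
into $\Omega$.

\begin{theorem}\label{thm3}
Suppose that no connected component of $\mathscr G_{\rm contr}$ has fewer than three
nodes, that $A$ has zero diagonal, and that \eqref{sys} is controllable. Then
\[
\int T_\Omega(X)\,dX\ \leq\ \frac{110\,\log(2/|\Omega|)}{\sqrt{\gamma(A|\rS)}}\ \leq\
\frac{110\,\log(2/|\Omega|)}{\sqrt{c_0\min\{\lambda(A|\rS),\mu(A|\rS)\}}}.
\]
\end{theorem}

For networks of this kind with $\lambda$ and $\mu$ bounded below, a target of fixed
measure is therefore reached in bounded mean time, however large $n$ is.

\section{Conclusions}\label{sec:conc}
We have shown that the two graphical conditions for structural controllability over
$\SU(n)$ have quantitative counterparts. Connectivity and frustration determine the
margin up to absolute constants for elementary controls without drift. They also do so
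for arbitrary drifts when the controlled components have at least three nodes. Open
problems include the best value of $c_0$, the treatment of smaller components, where
Example~3 shows that a symplectic obstruction must enter, and an extension of
Theorem~\ref{thm3} to drifts with self-loops.

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{thm1}}
For a vector $v$ in a finite-dimensional unitary representation of $\SU(n)$, we write
$gv$ and $Zv$ for the actions of the group and of its Lie algebra. By the Peter--Weyl
theorem, $\gamma(\cF)$ is the infimum of
\[
\cE(v)=\sum_{Z\in\cF}\|Zv\|^2
\]
over the unit vectors $v$ of all such representations without nonzero fixed vectors.
Likewise, $\gamma(A|\rS)$ is the infimum of $\|Av\|^2$ over those $v$ that are
annihilated by $\rS$.

\subsubsection*{A.1 Proof of the Upper Bound}
Let $x$ be a real unit vector with zero sum. In the adjoint representation,
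$v=\diag(x)$ satisfies
\begin{equation}\label{test1}
\|Zv\|^2=\|[Z,\diag(x)]\|^2=2\cL_Z(x),
\end{equation}
where matrices carry the Frobenius norm.

Next, let $\SU(n)$ act on complex symmetric matrices by $\Psi\mapsto g\Psi g^\top$.
This space has dimension $d\geq6$. Let $\Psi=\diag(s)$ with $\|s\|=1$, and put
$\Psi'=Z\Psi+\Psi Z^\top$. Since $\langle\Psi,\Psi'\rangle$ is purely imaginary,
\[
\|\Psi'\|^2-|\langle\Psi,\Psi'\rangle|^2
=\min_{c\in\mathbb R}\|\Psi'-2\ii c\Psi\|^2=2\cM_Z(s).
\]
Let $v$ be the orthogonal projection onto $\mathbb C\Psi$ minus $I/d$. It lies in the
representation on traceless operators of this space, which has no nonzero fixed vector
by Schur's lemma. We have
\begin{equation}\label{test2}
\|v\|^2=1-1/d\geq5/6,\qquad
\|Zv\|^2=2\big(\|\Psi'\|^2-|\langle\Psi,\Psi'\rangle|^2\big)=4\cM_Z(s).
\end{equation}
The identities \eqref{test1} and \eqref{test2} hold for all $Z\in\su(n)$. They give the
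upper bound.

\subsubsection*{A.2 Auxiliary Spectral Gaps}
We first recall two known results.

\begin{lemma}[\cite{clr}]\label{lem:clr}
Let $w$ be a weighted graph and $\rho$ a unitary representation of the symmetric group
$\fS_n$. Let $\bar u$ be the projection of a vector $u$ onto the fixed vectors. Then
\[
\frac12\sum_{i<j}w_{ij}\|u-\rho((i\,j))u\|^2\geq\lambda_w\|u-\bar u\|^2 .
\]
\end{lemma}

In a finite-dimensional unitary representation of $\SO(n)$, let $P$ be the orthogonal
projection onto the fixed vectors. For $e=\{i,j\}$, let $Q_e$ be the orthogonal
projection onto $(\ker B_{ij})^\perp$. Kac's walk on $\SO(n)$ has spectral gap
$(n+2)/(2n(n-1))$, which reads as follows.

\begin{lemma}[\cite{ccl,maslen}]\label{lem:kac}
$\sum_eQ_e\succeq\frac{n+2}{4}(I-P)$, where the sum is over all pairs.
\end{lemma}

We need a version in which a whole matching is rotated at once. The proof is an
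operator form of the second moment method. A related expansion of the squared generator
is used in \cite{caputo}.

\begin{lemma}\label{lem:par}
Let $J$ be a uniformly random matching with $\lfloor n/2\rfloor$ pairs, and let
$Q_J=I-\prod_{e\in J}(I-Q_e)$. Then $\E\,Q_J\succeq\frac1{11}(I-P)$.
\end{lemma}
\begin{proof}
A given pair belongs to $J$ with probability $\kappa=1/n$ for odd $n$, and
$\kappa=1/(n-1)$ for even $n$. Thus $1/n\leq\kappa\leq1/3$. Two given disjoint pairs
belong to $J$ with probability $\kappa/(n-2)$ or $\kappa/(n-3)$, respectively. This is
at most $3\kappa^2$.

Put $N_J=\sum_{e\in J}Q_e$, $N=\sum_eQ_e$ and $\Theta=\E N_J=\kappa N$. Projections
belonging to disjoint pairs commute, so their products are positive semidefinite.
Summing over ordered couples $(e,e')$, we have
\[
\sum_{e\cap e'=\emptyset}Q_eQ_{e'}
=N^2+N-\sum_i\Big(\sum_{e\ni i}Q_e\Big)^2\preceq N^2+N.
\]
Hence $\E N_J^2\preceq\kappa N+3\kappa^2(N^2+N)\preceq3\Theta^2+2\Theta$. Let
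$L=(3\Theta+2I)^{-1}$. We expand $(Q_J-N_JL)^*(Q_J-N_JL)\succeq0$, use $Q_JN_J=N_J$,
and take expectations. This gives
\[
\E\,Q_J\succeq2\Theta L-L(3\Theta^2+2\Theta)L=\Theta(3\Theta+2I)^{-1}.
\]
By Lemma~\ref{lem:kac}, the eigenvalues of $\Theta$ on the range of $I-P$ are at least
$1/4$. The claim follows.
\end{proof}

\subsubsection*{A.3 Charged Tokens on the Graph}
We may assume that $\lambda=\lambda(\cF)$ and $\mu=\mu(\cF)$ are positive. A {\it unit
edge matrix} on $\{i,j\}$ is a matrix $zE_{ij}-\bar zE_{ji}$ with $|z|=1$.

The members of $\cF$ supported on a pair $e=\{i,j\}$ lie in the real plane spanned by
$B_{ij}$ and $C_{ij}$. They enter $\gamma$, $\lambda$ and $\mu$ only through the tensor
$\sum Z\otimes Z$. After diagonalizing this tensor, we may assume that they are
$\sqrt{w_e}\,Y_e$ and $\sqrt{w'_e}\,Y'_e$ with $w_e\geq w'_e\geq0$. Here $Y_e$ and
$Y'_e$ are unit edge matrices whose $(i,j)$ entries are $z$ and $\ii z$. Then
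$\lambda_w\geq\lambda/2$. Put $\omega_{ij}=((Y_e)_{ij})^2$, so that
$\omega_{ji}=\omega_{ij}^{-1}$ and
\[
\cM_{Y_e}(s)=|s_i-\omega_{ij}s_j|^2,\qquad \cM_{Y'_e}(s)=|s_i+\omega_{ij}s_j|^2 .
\]
Write the diagonal members of $\cF$ as $\ii\diag(\tau^k)$, where each
$\tau^k\in\mathbb R^n$ has zero sum.

Place $n$ labeled tokens on the nodes. In the configuration $\sigma\in\fS_n$, token $a$
sits at node $\sigma(a)$. If the tokens carry charges $q\in\mathbb Z^n$, then node $i$
carries the charge $(\sigma q)_i=q_{\sigma^{-1}(i)}$. Averages and norms of functions
on $\fS_n$ refer to the uniform probability measure.

\begin{definition}
For $q\in\mathbb Z^n$, let
$U(q)=\sum_k\langle\tau^k,q\rangle^2+\sum_{i<j}w'_{ij}|q_i-q_j|$. For
$F:\fS_n\to\mathbb C$, let
\[
\cQ_q(F)=\E_\sigma\Big[\frac12\sum_{i<j}w_{ij}
\big|F(\sigma)-\omega_{ij}^{(\sigma q)_i-(\sigma q)_j}F((i\,j)\sigma)\big|^2
+U(\sigma q)|F(\sigma)|^2\Big].
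\]
The energy of $q$ is $h(q)=\min\{\cQ_q(F):\|F\|=1\}$.
\end{definition}

The energy is unchanged if the entries of $q$ are permuted or shifted by a common
integer. Applying Lemma~\ref{lem:clr} to $|F|$ in the regular representation gives
\begin{equation}\label{dia}
\Var|F|\leq\cQ_q(F)/\lambda_w .
\end{equation}
Let $\be_1,\dots,\be_n$ be the standard basis of $\mathbb Z^n$, and set
\[
\beta=\min\{\lambda_w/100,\ \mu/4\}.
\]

\begin{lemma}\label{lem:two}
$h(\be_1-\be_2)\geq\beta$.
\end{lemma}
\begin{proof}
Write $h=h(\be_1-\be_2)$ and suppose $h<\lambda_w/100$. We show in two steps that
$h\geq\mu/4$.

\smallskip\noindent{\it Step 1.} We first show that a minimizer $F$ depends only on the
positions of tokens $1$ and $2$. By \eqref{dia}, every minimizer has $\Var|F|<0.01$,
and so $\E|F|>0.99$. Suppose that $F_1,F_2$ are orthonormal minimizers. Let $\zeta$ be
uniform on the unit sphere of $\mathbb C^2$. Then $\zeta_1F_1+\zeta_2F_2$ is a
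minimizer. Since $|\zeta_1|^2$ is uniform on $[0,1]$,
\[
\E_\zeta\E_\sigma|\zeta_1F_1+\zeta_2F_2|
=\tfrac23\,\E_\sigma\big(|F_1|^2+|F_2|^2\big)^{1/2}\leq\tfrac23\sqrt2<0.99,
\]
a contradiction. Thus $F$ is unique up to a scalar.

Relabeling the tokens $3,\dots,n$ preserves the form. Hence $F$ is symmetric in these
tokens, or else $n\geq4$ and $F$ is alternating in them. In the alternating case, let
$r(\sigma)\in[0,1]$ be the fraction of $\sum_ew_e$ carried by pairs that avoid
$\sigma(1)$ and $\sigma(2)$. Each such pair contributes $2w_e|F(\sigma)|^2$. By
\eqref{cut}, $h\geq2\lambda_w\|\sqrt r\,F\|^2$. Also
$\E r=\frac{(n-2)(n-3)}{n(n-1)}\geq\frac16$, so that
\[
\|\sqrt r\,F\|\geq\sqrt{\E r}\;\E|F|-\sqrt{\Var|F|}>0.99/\sqrt6-0.1>0.3 .
\]
This contradicts $h<\lambda_w/100$. Therefore $F(\sigma)=\phi(\sigma(1),\sigma(2))$ for
some function $\phi$.

\smallskip\noindent{\it Step 2.} We now build test vectors for $\mu$ from $\phi$. We
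have $h\sum_{a\neq b}|\phi(a,b)|^2=\mathcal K+\mathcal U$, with the following notation.
Writing $d'_a=\sum_{e\ni a}w'_e$,
\[
\mathcal U=\sum_{a\neq b}\Big(\sum_k(\tau_a^k-\tau_b^k)^2+d'_a+d'_b\Big)|\phi(a,b)|^2 .
\]
The term $\mathcal K$ is a sum over the moves of the two tokens, with a move and its
reverse counted once. A move along $e$ contributes $w_e$ times the squared modulus of
one of
\[
\phi(a,b)-\omega_{aa'}\phi(a',b),\qquad
\phi(a,b)-\omega_{bb'}^{-1}\phi(a,b'),\qquad
\phi(a,b)-\omega_{ab}^2\phi(b,a),
\]
according as token $1$ moves, token $2$ moves, or the two are exchanged.

Fix $b$. For $a\neq b$ put $y_a=\omega_{ba}\phi(a,b)$ and
$\theta_a=w_{ab}/\sum_{a'\neq b}w_{a'b}$. Define $s^b\in\mathbb C^n$ by
\[
s^b_a=\phi(a,b)\quad(a\neq b),\qquad s^b_b=\sum_{a\neq b}\theta_ay_a .
\]
We estimate $\sum_b\sum_{Z\in\cF}\cM_Z(s^b)$ in three parts.

The terms $w_e\cM_{Y_e}(s^b)$ with $b\notin e$ are distinct terms of $\mathcal K$.
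Their total is at most $\mathcal K$.

For fixed $b$, the terms $w_e\cM_{Y_e}(s^b)$ with $b\in e$ add up to
\[
\sum_{a}w_{ab}|y_a-s^b_b|^2=\frac12\sum_{a\neq a'}w_{ab}\theta_{a'}|y_a-y_{a'}|^2,
\]
where $a,a'\neq b$. We use the identity
\begin{align*}
y_a-y_{a'}={}&\omega_{ba}\big[\phi(a,b)-\omega_{ab}^2\phi(b,a)\big]
+\omega_{ab}\big[\phi(b,a)-\omega_{ba'}\phi(a',a)\big]\\
&+\omega_{ab}\omega_{ba'}\big[\phi(a',a)-\omega_{ab}^{-1}\phi(a',b)\big].
\end{align*}
The brackets are an exchange along $\{a,b\}$, a move of token $1$ along $\{b,a'\}$, and
a move of token $2$ along $\{a,b\}$. Bound $|y_a-y_{a'}|^2$ by three times the sum of
their squared moduli. Note that $w_{ab}\theta_{a'}=w_{a'b}\theta_a$ and
$\sum_a\theta_a=1$. Hence each move along a pair $e\ni b$ receives a total coefficient
of at most $\frac32w_e$. Every pair has two ends, so the sum over $b$ is at most
$3\mathcal K$.

Finally, $\sum_ew'_e\cM_{Y'_e}(s)\leq2\sum_ad'_a|s_a|^2$ and
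$|s^b_b|^2\leq\sum_{a\neq b}|\phi(a,b)|^2$. For the diagonal members of $\cF$ we choose
$c=\tau^k_b$. The remaining terms then add up to at most $2\mathcal U$.

Altogether,
\[
\mu\sum_{a\neq b}|\phi(a,b)|^2\leq\mu\sum_b\|s^b\|^2\leq4\mathcal K+2\mathcal U
\leq4h\sum_{a\neq b}|\phi(a,b)|^2 .\qedhere
\]
\end{proof}

Call $q$ {\it heavy} if $h(q)\geq\beta/8$, and {\it light} otherwise. The light charges
are the resonant ones of the Introduction.

\begin{lemma}\label{lem:adj}
If $q'-q=\be_i-\be_j$ with $i\neq j$, then $q$ or $q'$ is heavy.
\end{lemma}
\begin{proof}
Suppose that both are light, and let $F,F'$ be minimizers for $q,q'$. By \eqref{dia},
\[
\big\|1-|F|\big\|^2=2(1-\E|F|)\leq2\Var|F|\leq1/400,
\]
and the same holds for $F'$. Put $\widehat F=F/\max\{1,|F|\}$, and define
$\widehat F'$ likewise. The projection onto the unit disc is $1$-Lipschitz and commutes
with rotations, so this truncation does not increase $\cQ_q$ or $\cQ_{q'}$.

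Let $G=\widehat F'\,\overline{\widehat F}$. From
$1-|G|\leq(1-|\widehat F|)+(1-|\widehat F'|)$ we get $\|G\|\geq0.9$. Both factors of
$G$ have modulus at most one. The phases for $q'-q$ are those for $q'$ times the
conjugates of those for $q$. Moreover, $U(p'-p)\leq2U(p')+2U(p)$ for all $p,p'$. It
follows that
\[
\cQ_{q'-q}(G)\leq2\cQ_{q'}(\widehat F')+2\cQ_q(\widehat F)<\beta/2 .
\]
Hence $h(\be_i-\be_j)<\beta/(2\cdot0.81)<\beta$, which contradicts
Lemma~\ref{lem:two}.
\end{proof}

\subsubsection*{A.4 Proof of the Lower Bound}
Let $\cV$ be a finite-dimensional unitary representation of $\SU(n)$ without nonzero
fixed vectors. Let $v$ be a unit vector minimizing $\cE$. Put
$\delta=\sqrt{\cE(v)/\beta}$, so that $\cE(v)/\lambda_w\leq\delta^2/100$. Let
$\mathbf T$ be the diagonal subgroup of $\SU(n)$, and let $\Gamma\subset\mathbf T$
consist of the matrices with diagonal entries $\pm1$. For a unit edge matrix $Y$ on
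$\{i,j\}$, the element $\exp(\pi Y)\in\Gamma$ changes the signs at $i$ and $j$. In
particular, the eigenvalues of $Y$ on $\cV$ lie in $\ii\mathbb Z$. The proof has six
steps.

\smallskip\noindent{\it Step 1. We may assume that $\Gamma$ fixes $v$.}
Conjugation by $\Gamma$ sends each elementary matrix to plus or minus itself, so
$\Gamma$ preserves $\cE$. We can therefore choose $v$ such that
$\epsilon v=(\prod_{i\in\mathrm U}\epsilon_i)v$ for all $\epsilon\in\Gamma$ and some
$\mathrm U\subseteq\rV$. Suppose $\emptyset\neq\mathrm U\neq\rV$. For every pair $e$
with exactly one end in $\mathrm U$ we have $\exp(\pi Y_e)v=-v$, and hence
$\|Y_ev\|\geq1$. Then \eqref{cut} gives $\cE(v)\geq\lambda_w/2\geq\lambda/4$, and we
are done. From now on $\Gamma$ fixes $v$.

\smallskip\noindent{\it Step 2. The vector $v$ has little mass on heavy charges.}
The $\Gamma$-fixed subspace is the orthogonal sum of the weight spaces
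\[
\cV_q=\Big\{u\in\cV:\ tu=\prod_it_i^{2q_i}\,u\text{ for all }t\in\mathbf T\Big\},
\qquad q\in\mathbb Z^n/\mathbb Z\mathbf 1 .
\]
Write $v=\sum_qv_q$. The signed permutation matrices of determinant one, taken modulo
$\Gamma$, form $\fS_n$. They define a unitary representation $\rho$ of $\fS_n$ on this
subspace, with $\rho(\sigma)\cV_q=\cV_{\sigma q}$.

Let $R_e=\exp(\pi Y_e/2)$. On the block $e=\{i,j\}$ it equals
$\diag(z,\bar z)\exp(\pi B_{ij}/2)$, where $z=(Y_e)_{ij}$. Thus
\begin{equation}\label{quarter}
(R_ev)_q=\omega_{ij}^{q_i-q_j}\rho((i\,j))\,v_{(i\,j)q}.
\end{equation}
Only eigenvalues of $Y_e$ in $2\ii\mathbb Z$ occur in $v$, so
\begin{equation}\label{turn}
\|v-R_ev\|\leq\|Y_ev\|.
\end{equation}

Consider the subgroup $\SU(2)$ on $e$. Its Casimir operator
$-(Y_e^2+Y_e'^2+D_{ij}^2)$ equals $k(k+2)$ on the irreducible representation of
dimension $k+1$. On that representation, the eigenvalues $\ii m$ of $D_{ij}$ satisfy
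$|m|\leq k$, so $k(k+2)-m^2\geq2|m|$. On $\cV_q$ we have $m=2(q_i-q_j)$. Therefore
\[
\|Y_ev\|^2+\|Y'_ev\|^2\geq4\sum_q|q_i-q_j|\,\|v_q\|^2 .
\]
Also, $\ii\diag(\tau^k)$ acts on $\cV_q$ as $2\ii\langle\tau^k,q\rangle$. Combining
these facts with \eqref{turn} and $w'_e\leq w_e$, we obtain
\begin{equation}\label{disc}
\frac12\sum_ew_e\|v-R_ev\|^2+\sum_qU(q)\|v_q\|^2\leq\cE(v).
\end{equation}

Fix $q$, and let $F(\sigma)=\rho(\sigma)^{-1}v_{\sigma q}\in\cV_q$. By \eqref{quarter},
the orbit $O=\fS_nq$ contributes exactly $|O|\,\cQ_q(F)$ to the left side of
\eqref{disc}. Here $\cQ_q$ is summed over orthonormal coordinates of $\cV_q$. This
contribution is at least $h(q)\sum_{p\in O}\|v_p\|^2$. Let $\Pi$ be the orthogonal
projection onto the sum of the $\cV_q$ with $q$ heavy. We conclude that
\begin{equation}\label{heavy}
\|\Pi v\|^2\leq8\delta^2 .
\end{equation}

\smallskip\noindent{\it Step 3. Rotations on a large matching nearly fix $v$.}
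By \eqref{cut}, each node $i$ belongs to a pair $e$ with
\[
\|Y_ev\|^2\leq\frac2{\lambda_w}\sum_{e'\ni i}w_{e'}\|Y_{e'}v\|^2 .
\]
Choose one such pair for each node, and pass to a minimal subfamily that still covers
$\rV$. This subfamily is a disjoint union of stars, and the sum of $\|Y_ev\|^2$ over it
is at most $4\cE(v)/\lambda_w$.

We construct a matching $J_0$ and a unit edge matrix $W_e$ on each $e\in J_0$. If a
star is a single pair $e$, we put $e$ in $J_0$ and set $W_e=Y_e$. In a larger star with
center $o$, we group the leaves into pairs, omitting at most one leaf. For such a pair
$e=\{a,b\}$ we set $W_e=R_{oa}Y_{ob}R_{oa}^{-1}$, which is a unit edge matrix on $e$.
At least half of the nodes of each star are matched, so $|J_0|\geq n/4$.

Let $\widetilde Q_e$ be the orthogonal projection onto $(\ker W_e)^\perp$. In the first
case $\|\widetilde Q_ev\|\leq\|Y_ev\|$. In the second case, \eqref{turn} gives
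\[
\|\widetilde Q_ev\|\leq\|Y_{ob}v\|+\|R_{oa}^{-1}v-v\|\leq\|Y_{ob}v\|+\|Y_{oa}v\|.
\]
The projections $\widetilde Q_e$ commute with each other and with $\Gamma$. Hence
$u=\prod_{e\in J_0}(I-\widetilde Q_e)v$ is fixed by $\Gamma$, is annihilated by every
$W_e$, and satisfies
\begin{equation}\label{vu}
\|v-u\|^2\leq\sum_{e\in J_0}\|\widetilde Q_ev\|^2\leq8\cE(v)/\lambda_w
\leq(0.3\,\delta)^2 .
\end{equation}

\smallskip\noindent{\it Step 4. The groups $\SU(2)$ on this matching nearly fix $v$.}
Let $\mathbf H$ be the product of the groups $\SU(2)$ on the pairs of $J_0$. Let $u^*$
be the projection of $u$ onto the $\mathbf H$-fixed vectors. We claim that
\begin{equation}\label{spread}
\|u-u^*\|^2\leq5\|\Pi u\|^2 .
\end{equation}
Split the orthogonal complement of the $\mathbf H$-fixed vectors into orthogonal
$\mathbf T$-invariant subspaces, each irreducible and nontrivial under one factor of
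$\mathbf H$. To do so, decompose under the first factor, using highest weight vectors
that are also weight vectors of $\mathbf T$. Then continue with the next factor on the
fixed space of the first, and so on. The projection $\Pi$ preserves all these
subspaces. It therefore suffices to prove $\|y\|^2\leq5\|\Pi y\|^2$ for each nonzero
component $y$ of $u$ in one of them.

Let $e=\{i,j\}$ be the pair of the corresponding factor. Identify the subspace with the
homogeneous polynomials of some degree $k\geq1$ in two variables $\xi,\eta$. The
monomials $\xi^a\eta^b$ are orthogonal weight vectors, with squared norms proportional
to $a!\,b!$. Since $W_ey=0$, the degree is even, say $k=2r$, and $y$ is a multiple of
$(\xi^2+\zeta\eta^2)^r$ for some $\zeta$ with $|\zeta|=1$. Since $y$ is also fixed by
$\Gamma$, its monomial components lie in spaces $\cV_{q+l(\be_i-\be_j)}$, for some $q$
and $l=0,\dots,r$. Their squared norms are proportional to
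\[
m_l=\binom{2l}{l}\binom{2r-2l}{r-l}.
\]
The ratio of consecutive central binomial coefficients lies in $[2,4]$. Hence
$\frac12\leq m_{l+1}/m_l\leq2$. As $r\geq1$, Lemma~\ref{lem:adj} shows that each light
index $l$ has a heavy neighbor in $\{0,\dots,r\}$. A heavy index has at most two
neighbors. Thus the light mass is at most four times the heavy mass, which proves
\eqref{spread}.

From \eqref{heavy}, \eqref{vu} and \eqref{spread} we get
\begin{equation}\label{vustar}
\|v-u^*\|\leq0.3\,\delta+\sqrt5\,(\sqrt8+0.3)\,\delta\leq8\delta .
\end{equation}

\smallskip\noindent{\it Step 5. All monomial matrices in $\SU(n)$ nearly fix $v$.}
Let $\mathcal N$ be the set of charges $q$ with $q_i\neq q_j$ for some
$\{i,j\}\in J_0$. We claim that $\mathcal N$ contains at least a quarter of the orbit
of any nonconstant $q$. Choose tokens $a,b$ with $q_a\neq q_b$. For uniform $\sigma$,
the node $\sigma(a)$ is matched with probability at least $1/2$. If it is matched and
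$\sigma q\notin\mathcal N$, then its partner carries the charge $q_a$. In that case
$\sigma(a\,b)q\in\mathcal N$. Hence $1/2\leq2\Pr(\sigma q\in\mathcal N)$, as claimed.

Put $\alpha(q)=\|v_q\|$, and let $\bar\alpha$ be the average of $\alpha$ over
$\fS_n$-orbits. By \eqref{quarter},
$|\alpha(q)-\alpha((i\,j)q)|\leq\|(v-R_{ij}v)_q\|$. Lemma~\ref{lem:clr} and
\eqref{disc} then give $\|\alpha-\bar\alpha\|_{\ell^2}\leq0.1\,\delta$. The vector
$u^*$ has no component with charge in $\mathcal N$, so
$\|\alpha1_{\mathcal N}\|_{\ell^2}\leq8\delta$ by \eqref{vustar}. Consequently
\[
\|v-v_0\|=\|\alpha1_{q\neq0}\|_{\ell^2}
\leq0.1\,\delta+2\|\bar\alpha1_{\mathcal N}\|_{\ell^2}\leq16.3\,\delta .
\]
On $\cV_0$ the phases in \eqref{quarter} are trivial. Another application of
Lemma~\ref{lem:clr} and \eqref{disc} gives an $\fS_n$-fixed vector $\bar v\in\cV_0$
with $\|v_0-\bar v\|\leq0.1\,\delta$. Every monomial matrix in $\SU(n)$ fixes $\bar v$,
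and
\[
\|v-\bar v\|\leq17\delta,\qquad\|\bar v-u^*\|\leq25\delta .
\]

\smallskip\noindent{\it Step 6. Conclusion.}
We finish by bounded generation, as in estimates of Kazhdan constants \cite{shalom}.
The function $\ell(g)=\|g\bar v-\bar v\|$ satisfies $\ell(gg')\leq\ell(g)+\ell(g')$. It
vanishes on monomial matrices and is at most $50\delta$ on $\mathbf H$.

Every matching $J$ splits into two sets of at most $|J_0|$ pairs. Any product of real
rotations on the pairs of $J$ is therefore a product of two monomial conjugates of
elements of $\mathbf H$. On such products $\ell\leq100\delta$. Averaging over the
angles gives $\|Q_J\bar v\|\leq100\delta$. By Lemma~\ref{lem:par},
$\|\bar v-P\bar v\|\leq100\sqrt{11}\,\delta\leq332\delta$. Hence $\ell\leq664\delta$ on
$\SO(n)$.

The Cartan decomposition $\SU(n)=\SO(n)\,\mathbf T\,\SO(n)$ now gives
$\ell\leq1328\delta$ on all of $\SU(n)$. Since $\cV$ has no nonzero fixed vector,
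$\int g\bar v\,dg=0$, and so $\|\bar v\|\leq1328\delta$. Thus $1=\|v\|\leq1345\delta$,
and
\[
\cE(v)=\beta\delta^2\geq\frac{\min\{\lambda,\mu\}}{200\cdot1345^2}
\geq10^{-9}\min\{\lambda,\mu\}.
\]
This completes the proof of Theorem~\ref{thm1}.

\subsection*{B. Proof of Theorem \ref{thm2}}
Let $A^\emptyset$ be the diagonal part of $A$. For $e=\{i,j\}$, let
$A^e=A_{ij}E_{ij}+A_{ji}E_{ji}$. These matrices are elementary, and their sum is $A$.

Let $\mathbf K$ be the group generated by the matrices $\exp(tB)$ with $B\in\rS$ and
$t\in\mathbb R$. For a controlled edge $\{i,j\}$, the element $\exp(\pi B)$ changes the
signs at $i$ and $j$. Hence $\mathbf K$ contains the group $\Gamma_\rS$ of diagonal
sign matrices with an even number of minus signs on each component of
$\mathscr G_{\rm contr}$. A character $\epsilon\mapsto\prod_{i\in\mathrm U}\epsilon_i$
of $\Gamma_\rS$ is trivial exactly when $\mathrm U$ is a union of components. The next
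lemma shows that, under the three-node assumption, the edges of the drift act
separately.

\begin{lemma}\label{lem:dec}
If $\partial_Bf=0$ for all $B\in\rS$, then
$\|\partial_Af\|^2=\|\partial_{A^\emptyset}f\|^2+\sum_e\|\partial_{A^e}f\|^2$.
\end{lemma}
\begin{proof}
The observable $f$ is invariant under left multiplication by $\mathbf K$. Therefore
$\langle\partial_Zf,\partial_{Z'}f\rangle$ is unchanged when $Z$ and $Z'$ are
conjugated by the same element of $\mathbf K$.

Let $e\neq e'$, where each of them is a pair or is empty. Conjugation by
$\epsilon\in\Gamma_\rS$ multiplies $\langle\partial_{A^e}f,\partial_{A^{e'}}f\rangle$
by $\prod_{i\in e\triangle e'}\epsilon_i$. So this inner product vanishes unless the
symmetric difference $e\triangle e'$ is a union of components. This set has two or four
nodes, while each component has at least three. The only remaining case is a component
with four nodes, say with $e=\{1,2\}$ and $e'=\{3,4\}$.

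In that case, conjugate the whole system by a diagonal unitary matrix that makes the
controls on a spanning tree of the component real. These controls generate
$\mathfrak{so}(4)$, so $\mathbf K$ now contains $\SO(4)$ on the component. Then
$\partial_{A^e}f$ and $\partial_{A^{e'}}f$ are real multiples of $\partial_{C_{12}}f$
and $\partial_{C_{34}}f$. Consider the element of $\SO(4)$ that exchanges coordinates
$1$ and $2$ and negates coordinate $3$. It fixes $C_{12}$ and negates $C_{34}$. Hence
this inner product vanishes too.
\end{proof}

We can now prove the theorem. The constraints that $\mathscr G_{\rm contr}$ imposes in
Definition~\ref{def:rel} say exactly that $\cL_B(x)=0$, respectively $\cM_B(s)=0$, for
all $B\in\rS$. This is clear for edges. For $B=D_{ij}$, the equation $\cM_B(s)=0$ says
that the support of $s$ lies in $\{i\}$, in $\{j\}$, or in $\rV\setminus\{i,j\}$. The
edge constraints make $|s_i|$ constant on components, which excludes the first two
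cases. The upper bound now follows from \eqref{test1} and \eqref{test2}, since the
corresponding test vectors are annihilated by $\rS$.

For the lower bound, let $\cF_t$ consist of $A^\emptyset$, all the $A^e$, and the
matrices $tB$ with $B\in\rS$. Lemma~\ref{lem:dec} and Theorem~\ref{thm1} give
\[
\gamma(A|\rS)\geq\gamma(\cF_t)\geq c_0\min\{\lambda(\cF_t),\mu(\cF_t)\}
\qquad\text{for all }t>0.
\]
The numbers $\lambda(\cF_t)$ and $\mu(\cF_t)$ are the minima of the continuous
functions $\cL_A+t^2\sum_B\cL_B$ and $\cM_A+t^2\sum_B\cM_B$ on compact spheres. As
$t\to\infty$, they increase to the constrained minima $\lambda(A|\rS)$ and
$\mu(A|\rS)$. This proves the lower bound.

If one of these two numbers is zero, its test vector yields a nonconstant observable
conserved by \eqref{sys}. The system is then not controllable. If both are positive,
then $\gamma(A|\rS)>0$, and no such observable exists. The connected subgroup generated
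by $\{A\}\cup\rS$ is therefore dense. Its Lie algebra is then a nonzero ideal of the
simple Lie algebra $\su(n)$, and the system is controllable.

\subsection*{C. Proof of Theorem \ref{thm3}}
Fix a finite number $\gamma$ with $0<\gamma\leq\gamma(A|\rS)$, and write $T=T_\Omega$.
The function $T$ is finite by controllability. It is upper semicontinuous because
$\Omega$ is open, and hence it is bounded. Constant inputs give
\[
T(X)\leq t+T(\exp(tA+rB)X)\qquad(t>0,\ r\in\mathbb R,\ B\in\rS).
\]
Letting $t\to0$, we find $T(X)\leq T(\exp(rB)X)$ for all $r$ and $X$. So $T$ is
invariant under $\mathbf K$. Let $\chi$ be a smooth probability density on $\SU(n)$,
and put $f(X)=\int T(XX')\chi(X')\,dX'$. This is a real observable, invariant under
$\mathbf K$. The case $r=0$ above shows that $\partial_Af\geq-1$.

\smallskip\noindent{\it Step 1.} We turn this one-sided bound into a mean square bound.
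Order each component cyclically, and let $i^+$ be the successor of $i$. Let $\xi_i$ be
independent uniform signs, and put $\epsilon_i=\xi_i\xi_{i^+}$. Then $\epsilon$ is
uniform on $\Gamma_\rS$. Since $A^\emptyset=0$, for fixed $X$ we have
\[
p(\xi):=(\partial_Af)(\epsilon X)
=\sum_{e=\{i,j\}}\epsilon_i\epsilon_j\,(\partial_{A^e}f)(X).
\]
No pair is a union of components, so $\E p=0$. Together with $p\geq-1$, this gives
$\E|p|\leq2$. A real polynomial of degree at most $k$ in independent uniform signs
satisfies $\|p\|_2\leq{\rm e}^k\|p\|_1$ \cite[Theorem~9.22]{odonnell}. Here $k=4$, so
\begin{equation}\label{ms}
\E_\epsilon|(\partial_Af)(\epsilon X)|^2\leq4{\rm e}^8\qquad\text{for every }X.
\end{equation}

\smallskip\noindent{\it Step 2.} We apply the standard passage from a Poincar\'e
inequality to exponential concentration, due to Gromov--Milman and Aida--Stroock; see
\cite{ledoux}. Let $\bar f=\int f$ and $\Lambda(\theta)=\int\exp(\theta(\bar f-f))$.
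The observable $\exp(\theta(\bar f-f)/2)$ is invariant under $\mathbf K$.
Definition~\ref{def:margin} and \eqref{ms} give
\[
\Lambda(\theta)-\Lambda(\theta/2)^2
\leq\frac{\theta^2}{4\gamma}\int\exp(\theta(\bar f-f))\,|\partial_Af|^2
\leq\frac{{\rm e}^8\theta^2}{\gamma}\Lambda(\theta).
\]
Take $\theta_0=\sqrt\gamma/(2{\rm e}^4)$ and iterate. Since
$\Lambda(2^{-k}\theta_0)^{2^k}\to1$, we obtain
\[
\Lambda(\theta_0)\leq\prod_{k\geq0}\big(1-4^{-k-1}\big)^{-2^k}\leq{\rm e}^{2/3}<2 .
\]
Now let $\chi$ concentrate at the identity. Then $f\to T$ in $L^1$, with a uniform
bound, so the same estimate holds for $T$. As $T=0$ on $\Omega$, it follows that
$|\Omega|\exp(\theta_0\int T)\leq2$. Since $2{\rm e}^4<110$, this gives the first
inequality of the theorem. The second follows from Theorem~\ref{thm2}.

\begin{thebibliography}{99}
\bibitem{ap} G. Alon and D. Puder, ``Aldous-type spectral gaps in unitary groups,''
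preprint, 2026.
\bibitem{bbk} L. Banchi, D. Burgarth, and M. J. Kastoryano, ``Driven quantum dynamics:
will it blend?'' {\it Phys. Rev. X}, vol.~7, 041015, 2017.
\bibitem{caputo} P. Caputo, ``On the spectral gap of the Kac walk and other binary
collision processes,'' {\it ALEA}, vol.~4, pp.~205--222, 2008.
\bibitem{clr} P. Caputo, T. M. Liggett, and T. Richthammer, ``Proof of Aldous' spectral
gap conjecture,'' {\it J. Amer. Math. Soc.}, vol.~23, pp.~831--851, 2010.
\bibitem{cqs} P. Caputo, M. Quattropani, and F. Sau, ``Aldous' spectral gap phenomena
in stochastic exchange models,'' arXiv:2609.10450.
\bibitem{ccl} E. A. Carlen, M. C. Carvalho, and M. Loss, ``Determination of the
spectral gap for Kac's master equation and related stochastic evolution,'' {\it Acta
Math.}, vol.~191, pp.~1--54, 2003. The walk on $\SO(n)$ is in Section~6 of
arXiv:math-ph/0109003.
\bibitem{cesi} F. Cesi, ``On the spectral gap of some Cayley graphs on the Weyl group
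$W(B_n)$,'' {\it Linear Algebra Appl.}, vol.~586, 2020.
\bibitem{js} V. Jurdjevic and H. J. Sussmann, ``Control systems on Lie groups,''
{\it J. Differential Equations}, vol.~12, pp.~313--329, 1972.
\bibitem{kqs} S. Kim, M. Quattropani, and F. Sau, ``Spectral gap of the KMP and other
stochastic exchange models on arbitrary graphs,'' arXiv:2505.02400.
\bibitem{llpp} C. Lange, S. Liu, N. Peyerimhoff, and O. Post, ``Frustration index and
Cheeger inequalities for discrete and continuous magnetic Laplacians,''
arXiv:1502.06299.
\bibitem{ledoux} M. Ledoux, {\it The Concentration of Measure Phenomenon}. American
Mathematical Society, 2001.
\bibitem{lp} N. Levhari and D. Puder, ``Aldous-type spectral gaps in generalized
symmetric groups,'' arXiv:2605.22101.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' {\it IEEE Trans. Automat.
Control}, vol.~19, pp.~201--208, 1974.
\bibitem{maslen} D. K. Maslen, ``The eigenvalues of Kac's master equation,''
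{\it Math. Z.}, vol.~243, pp.~291--331, 2003.
\bibitem{odonnell} R. O'Donnell, {\it Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{shalom} Y. Shalom, ``Bounded generation and Kazhdan's property (T),''
{\it Publ. Math. IH\'ES}, vol.~90, pp.~145--168, 1999.
\bibitem{tbg} A. Tsopelakos, M.-A. Belabbas, and B. Gharesifard, ``Classification of
the structurally controllable zero-patterns for driftless bilinear control systems,''
{\it IEEE Trans. Control Netw. Syst.}, vol.~6, 2019.
\bibitem{wang20} X. Wang, B. Li, J.-S. Li, I. R. Petersen, and G. Shi,
``Controllability and accessibility on graphs for bilinear systems over Lie groups,''
arXiv:2007.11929.
\bibitem{wang21} X. Wang, B. Li, J.-S. Li, I. R. Petersen, and G. Shi, ``Structural
controllability on graphs for drifted bilinear systems over Lie groups,''
arXiv:2103.12915.
\bibitem{zs} R. Zeier and T. Schulte-Herbr\"uggen, ``Symmetry principles in quantum
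systems theory,'' {\it J. Math. Phys.}, vol.~52, 113510, 2011.
\bibitem{zc} Y. Zhao and J. Cort\'es, ``Gramian-based reachability metrics for bilinear
networks,'' arXiv:1509.02877.
\end{thebibliography}
\end{document}
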